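# The Sphere-Packed Umbrella Bound Equals the Elias Bound on Binary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dalai and Winter bounded the minimum distance of constant composition codes by applying the sphere packing bound to auxiliary classical-quantum channels. Their bound contains the Elias bound and involves an unsolved optimization over states of arbitrary finite dimension. We solve it for finite distances on binary alphabets, where the optimum is exactly the Elias bound. The reason is an extremal property. Among binary-input channels with a given value of $\operatorname{Tr}\sqrt{S_0}\sqrt{S_1}$, the sphere packing coefficient is minimized, for each composition and each parameter $s\ge1$, by a classical channel with two outputs. This follows from a sharp inequality for the Schatten $p$-norm of a sum of two positive matrices, which we prove for all $p\ge2$. For squared Euclidean distances on any finite alphabet, we obtain the same equality with the Elias bound when each auxiliary channel is either pure-state or classical. Finally, we give distances on ten letters, taking infinite values, for which general mixed states improve on these two classes by an arbitrarily large factor.

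## I. Introduction

The sphere packing bound for classical-quantum channels [2] was extended by Dalai and Winter [1] to constant and conditional compositions. By applying it to auxiliary channels, they obtained an upper bound $E^{\rm cc}_{\rm spu}(R,P)$ on the minimum distance of codes, the sphere-packed umbrella bound. It includes Dalai's bound for general distances [3], and hence the Elias bound and Blahut's version of it [4]. They did not determine how much is gained by optimizing over the auxiliary channels.

There is now a reason to expect a large gain. Alrabiah and Guruswami [5], who use binary-input classical-quantum channels in a different way, recover the first linear programming bound [7] with pure states and improve it with mixed states. See [6] for constant composition codes. Since the bound of [1] ranges over all such channels, one may ask whether it already contained an improvement of the Elias bound for binary codes.

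In this paper we show that it does not. We first find the smallest sphere packing coefficient of a binary-input channel with a given Bhattacharyya coefficient, for parameters $s\ge1$. A classical channel attains it. For the uniform composition this is the binary symmetric channel, whose extremality among *classical* channels is due to Alsan [8]. We then deduce that $E^{\rm cc}_{\rm spu}$ equals the Elias bound on binary alphabets.

The main tool is a trace inequality of the type proposed by Carbery [9]. For functions, such an inequality was proved by Carlen, Frank, Ivanisvili and Lieb [10] and brought to its optimal form by Ivanisvili and Mooney [11]. For matrices, the weaker form was proved in [10] when the exponent is a power of two, and we know of no earlier proof for the other exponents. We prove the optimal form for all $p\ge2$, using Heinävaara's tracial joint spectral measure [12] for $2<p<3$.

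For squared Euclidean distances on larger alphabets, a different argument shows that pure-state and classical auxiliary channels again give exactly the Elias bound. We do not settle the case of general mixed states for these distances. We do show that, for general distances, mixed states can give an unbounded improvement.

## II. Definitions

Logarithms are natural, $h$ is the binary entropy function, and Hilbert spaces are finite dimensional. A channel $\mathfrak C$ on a finite alphabet $\mathcal X$ is a family of density operators $S_x$. It is *classical* if they commute and *pure-state* if they have rank one. Its sphere packing coefficient for a composition $V$ and a parameter $s\ge 0$ is [1]
$$
E_0^{\rm cc}(\mathfrak C,s,V)=\min_F\Big[-(1+s)\sum_xV(x)\log\operatorname{Tr}S_x^{\frac1{1+s}}F^{\frac s{1+s}}\Big],\tag{1}
$$
where $F$ runs over density operators.

A *distance* is a symmetric function $d:\mathcal X^2\to[0,\infty]$ with $d(x,x)=0$, extended additively to sequences. It is *squared Euclidean* if $d(x,x')=\|v_x-v_{x'}\|^2$ for some real vectors $v_x$. Examples are the Hamming and Lee distances and every finite distance on two letters. Let $\Gamma(\rho)$ be the set of channels such that
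$$
\operatorname{Tr}\sqrt{S_x}\sqrt{S_{x'}}\le e^{-d(x,x')/\rho}\qquad\text{for all }x,x'.
$$

Fix a composition $P$ and a rate $0<R<H(P)$. A *scheme* consists of numbers $\rho\ge1$ and $\varepsilon>0$, a finite-valued random variable $U$ jointly distributed with $X\sim P$, and a channel $\mathfrak C_u\in\Gamma(\rho)$ for each value $u$. Write $\hat P$ for the law of $U$, $V_u$ for the law of $X$ given $U=u$, and $\tilde R=R-I(X;U)$. The *value* of the scheme is
$$
\rho\Big\{\sup_{s\ge0}\Big[\sum_u\hat P(u)E_0^{\rm cc}(\mathfrak C_u,s,V_u)-s(\tilde R-\varepsilon)\Big]+\tilde R\Big\}.\tag{2}
$$
The infimum of (2) over all schemes is $E^{\rm cc}_{\rm spu}(R,P)$. By [1, Sec. V-C], it bounds from above the asymptotic normalized minimum distance of codes with rate $R$ and composition $P$. We write $E^\circ_{\rm spu}(R,P)$ for the infimum over schemes in which each $\mathfrak C_u$ is either pure-state or classical. Thus $E^{\rm cc}_{\rm spu}\le E^\circ_{\rm spu}$.

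For a finite distance, the Elias bound in the form of [4], [3] is
$$
\delta_{\rm E}(R,P)=\min\{\mathbb E\,d(X,X'):\ I(X;U)\le R\},\tag{3}
$$
where $X\sim P$ and $X,X'$ are independent and identically distributed given $U$. The attainable pairs $(I(X;U),\mathbb E\,d(X,X'))$ form a compact convex set. By Carathéodory's theorem, this set is the same for finite-valued and for general $U$. In particular, $\delta_{\rm E}$ is convex and non-increasing in $R\ge 0$. For $\lambda\ge0$ we put
$$
\Psi(\lambda,P)=\min_U\big[\mathbb E\,d(X,X')+\lambda I(X;U)\big]=\min_{r\ge0}\big[\delta_{\rm E}(r,P)+\lambda r\big].
$$

## III. The Smallest Sphere Packing Coefficient for Binary Inputs

We begin with the extremal property of classical channels.

**Theorem 1.** *Let $Z\in[0,1]$, $s\ge1$, and let $V$ be a distribution on $\{0,1\}$. There is a classical channel $W$ with two outputs and $\sum_y\sqrt{W_0(y)W_1(y)}=Z$ such that*
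$$
E_0^{\rm cc}(\mathfrak C,s,V)\ge E_0^{\rm cc}(W,s,V)
$$
*for every channel $\mathfrak C=\{S_0,S_1\}$ with $\operatorname{Tr}\sqrt{S_0}\sqrt{S_1}=Z$. If $V$ is uniform, $W$ can be taken to be the binary symmetric channel.*

In particular, at rates below the critical rate of that binary symmetric channel, no classical-quantum channel with the same $Z$ has a smaller sphere packing exponent. The proof rests on the following inequality, where $\|\cdot\|_p$ is the Schatten norm.

**Theorem 2.** *Let $p\ge2$ and let $A,B$ be positive semidefinite matrices. Define $\alpha\ge\beta\ge0$ by*
$$
\alpha^p+\beta^p=\operatorname{Tr}A^p+\operatorname{Tr}B^p,\qquad(\alpha\beta)^{p/2}=\operatorname{Tr}A^{p/2}B^{p/2}.\tag{4}
$$
*Then $\|A+B\|_p\le\alpha+\beta$.*

*Proof:* See Appendix A. ∎

The numbers $\alpha,\beta$ exist because $2\operatorname{Tr}A^{p/2}B^{p/2}\le\operatorname{Tr}A^p+\operatorname{Tr}B^p$. The next proof also shows that diagonal $2\times2$ matrices attain equality for all admissible values of the three traces.

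*Proof of Theorem 1:* If $Z=1$ or $V$ is a point mass, the coefficient vanishes for every channel in question, so we exclude these cases. Put $p=1+s$. For weights $w_0,w_1>0$, let $\alpha>\beta\ge0$ solve
$$
\alpha^p+\beta^p=w_0^p+w_1^p,\qquad(\alpha\beta)^{p/2}=Z(w_0w_1)^{p/2}.
$$
Then $\beta\le w_x\le\alpha$, so $w_0^p=\theta\alpha^p+\bar\theta\beta^p$ for a unique $\theta=1-\bar\theta\in[0,1]$. Define distributions on two points by
$$
W_0=\frac{(\theta\alpha^p,\ \bar\theta\beta^p)}{w_0^p},\qquad W_1=\frac{(\theta\beta^p,\ \bar\theta\alpha^p)}{w_1^p},\qquad Q=(\theta,\bar\theta).
$$
We have $\sum_y\sqrt{W_0(y)W_1(y)}=Z$. The numbers $m_x^*=\sum_yW_x(y)^{1/p}Q(y)^{1-1/p}$ lie in $(0,1]$ and satisfy
$$
w_0m_0^*=\theta\alpha+\bar\theta\beta,\qquad w_1m_1^*=\theta\beta+\bar\theta\alpha .
$$
Hence $x\mapsto w_xm_x^*/(\alpha+\beta)$ is a distribution. It depends continuously on the weights, and its value at $x$ is at most $w_x/w_{1-x}$. We can therefore choose the weights so that it equals $V$. For uniform $V$ we take $w_0=w_1$, which gives $\theta=1/2$ and a symmetric channel.

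Now let $F$ be any density operator and put $m_x=\operatorname{Tr}S_x^{1/p}F^{1-1/p}$. By Hölder's inequality and Theorem 2,
$$
w_0m_0+w_1m_1\le\big\|w_0S_0^{1/p}+w_1S_1^{1/p}\big\|_p\le\alpha+\beta .
$$
Jensen's inequality then gives
$$
\sum_xV(x)\log\frac{m_x}{m_x^*}\le\log\frac{w_0m_0+w_1m_1}{\alpha+\beta}\le0 .
$$
So $E_0^{\rm cc}(\mathfrak C,s,V)\ge-p\sum_xV(x)\log m_x^*\ge E_0^{\rm cc}(W,s,V)$. ∎

## IV. Equality with the Elias Bound

### A. Reduction to a Single Channel

That the bound of [1] contains (3) for squared Euclidean distances is known from [1], [3]. We include a short proof.

**Lemma 3.** *If $d$ is squared Euclidean and $0<R<H(P)$, then $E^\circ_{\rm spu}(R,P)\le\delta_{\rm E}(R,P)$.*

*Proof:* Let $0<\varepsilon<\tilde R<R$. Choose $U$ attaining $D:=\delta_{\rm E}(R-\tilde R,P)$. By time sharing with $U=X$ if necessary, we may assume $I(X;U)=R-\tilde R$. Put $\bar v_u=\mathbb E[v_X|U=u]$, so that $D=2\,\mathbb E\|v_X-\bar v_U\|^2$, and put $\rho=\max\{1,D/(2(\tilde R-\varepsilon))\}$.

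The Gaussian kernel is positive semidefinite. Hence there are unit vectors $\phi_v$, indexed by the points $v_x$ and $\bar v_u$, with $\langle\phi_v|\phi_{v'}\rangle=e^{-\|v-v'\|^2/(2\rho)}$. The pure states $\phi_{v_x}$ form a channel in $\Gamma(\rho)$, which we use for every $u$. Taking the pure state $\phi_{\bar v_u}$ as $F$ in (1) gives
$$
\sum_u\hat P(u)E_0^{\rm cc}(\mathfrak C_u,s,V_u)\le(1+s)\frac D{2\rho}.
$$
So (2) is at most $D/2+\rho\tilde R$, whose limit as $\varepsilon\to0$ is at most $D+\tilde R$. Now let $\tilde R\to0$. ∎

For the reverse inequality, we consider the following property of a channel $\mathfrak C\in\Gamma(\rho)$:
$$
\rho\,E_0^{\rm cc}(\mathfrak C,s,V)\ge\Psi\big(\rho(s-1),V\big)\qquad\text{for all }s\ge1\text{ and all }V.\tag{5}
$$

**Lemma 4.** *Let $d$ be finite. If all channels of a scheme satisfy (5), its value is at least $\delta_{\rm E}(R,P)$.*

*Proof:* By convexity, there is a $\lambda\ge0$ with $\delta_{\rm E}(R,P)=\Psi(\lambda,P)-\lambda R$. Taking $s=1+\lambda/\rho$ in (2), we see that the value is at least
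$$
\sum_u\hat P(u)\Psi(\lambda,V_u)+\lambda I(X;U)-\lambda R .
$$
Given $U=u$, let $U'$ be a variable attaining $\Psi(\lambda,V_u)$. By the chain rule for mutual information, the first two terms equal the objective of $\Psi(\lambda,P)$ evaluated at the pair $(U,U')$. Their sum is thus at least $\Psi(\lambda,P)$. ∎

**Lemma 5.** *Let $d$ be finite. Every classical channel $W\in\Gamma(\rho)$ satisfies (5).*

*Proof:* For classical channels [1, Sec. III],
$$
E_0^{\rm cc}(W,s,V)=\min_T\big[D(T\|W|V)+sI(X;Y)\big],
$$
where $Y$ is the output of a classical channel $T$ with input $X\sim V$. Take an optimal $T$, let $X'$ be a conditionally independent copy of $X$ given $Y$, and let $T_{xx'}$ be the law of $Y$ given $(X,X')=(x,x')$. By Jensen's inequality,
$$
\frac{d(x,x')}\rho\le-\log\sum_y\sqrt{W_x(y)W_{x'}(y)}\le\tfrac12D(T_{xx'}\|W_x)+\tfrac12D(T_{xx'}\|W_{x'}).
$$
We average over $(X,X')$ and use symmetry and the Markov chain $X-Y-X'$:
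$$
\frac1\rho\,\mathbb E\,d(X,X')\le D(T\|W|V)+I(X';Y|X)\le D(T\|W|V)+I(X;Y).
$$
Thus $\rho E_0^{\rm cc}(W,s,V)\ge\mathbb E\,d(X,X')+\rho(s-1)I(X;Y)$, which implies (5). ∎

### B. Binary Alphabets

We can now evaluate the bound with no restriction on the auxiliary channels.

**Theorem 6.** *For every finite distance on two letters, every composition $P$ and every $0<R<H(P)$,*
$$
E^{\rm cc}_{\rm spu}(R,P)=\delta_{\rm E}(R,P)=2\omega(1-\omega)\,d(0,1),
$$
*where $\omega\le1/2$ is defined by $h(\omega)=H(P)-R$.*

*Proof:* Let $\mathfrak C\in\Gamma(\rho)$, and fix $s\ge1$ and $V$. The classical channel of Theorem 1 has the same $Z$, so it also belongs to $\Gamma(\rho)$. By Theorem 1 and Lemma 5, $\mathfrak C$ satisfies (5). Lemmas 3 and 4 give the first equality.

For the second, $2\omega(1-\omega)$ is an increasing convex function of $h(\omega)$, since its slope $2(1-2\omega)/\log\frac{1-\omega}\omega$ is positive and increasing on $(0,1/2)$. Jensen's inequality gives the lower bound in (3). It is attained by mixing the two posteriors $(\omega,1-\omega)$ and $(1-\omega,\omega)$. ∎

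For the Hamming distance and uniform $P$, the method therefore needs rate $\eta+O(\eta^2)$ to certify relative distance $1/2-\eta$. The bounds of [7] and [5] need only $O(\eta^2\log(1/\eta))$.

### C. Squared Euclidean Distances

On larger alphabets, we treat pure-state channels directly.

**Theorem 7.** *For every squared Euclidean distance on a finite alphabet, every composition $P$ and every $0<R<H(P)$,*
$$
E^\circ_{\rm spu}(R,P)=\delta_{\rm E}(R,P).
$$

*Proof:* Appendix B shows that pure-state channels in $\Gamma(\rho)$ satisfy (5). The claim follows from Lemmas 3, 4 and 5. ∎

**Remark 8.** The lower bounds in Theorems 6 and 7 hold for all $\rho>0$, since their proofs do not use $\rho\ge1$. The bound of [3] corresponds to pure-state schemes [1, Sec. V-C], so it cannot improve on (3) for any squared Euclidean distance. The same applies to the reliability bound of [1, Sec. V-B] for a pure-state channel whose distance $-\log|\langle\psi_x|\psi_{x'}\rangle|^2$ is squared Euclidean.

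## V. Distances for Which Mixed States Help

In the cases solved above, pure states attain the optimum. This is not true for all distances.

Let $\mathcal X$ be the vertex set of two disjoint pentagons. Neighbors have distance $0$ in the first pentagon and distance $L>0$ in the second. All other distinct pairs have distance $\infty$. For $0<\pi\le1/2$, let $P$ spread mass $\pi_1=1-\pi$ uniformly on the first pentagon and mass $\pi_2=\pi$ uniformly on the second. Put $R_0=h(\pi)+\frac12\log5$.

**Theorem 9.** *For this distance and composition, and for $R_0<R\le R_0+\pi/20$,*
$$
E^{\rm cc}_{\rm spu}(R,P)\le\pi L+4,\qquad E^\circ_{\rm spu}(R,P)\ge L/50 .
$$

Taking $L=1/\pi\to\infty$, the ratio of the two bounds is unbounded.

*Proof:* For the upper bound, place Lovász umbrellas [14] for the two pentagons in orthogonal spaces. Their vectors $\phi_x$ and handles $f_k$ satisfy $|\langle\phi_x|f_k\rangle|^2=5^{-1/2}$ for $x$ in pentagon $k$. On the first pentagon let $S_x=|\phi_x\rangle\langle\phi_x|$. On the second let
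$$
S_x=e^{-L}|\phi_x\rangle\langle\phi_x|+(1-e^{-L})|e_x\rangle\langle e_x|,
$$
where the $e_x$ are orthonormal and orthogonal to both umbrellas. This channel is in $\Gamma(1)$. Taking the pure state $\sqrt{\pi_1}f_1+\sqrt{\pi_2}f_2$ as $F$ gives $E_0^{\rm cc}(\mathfrak C,s,P)\le\pi L+(1+s)R_0$. With $U$ constant and $\varepsilon=R-R_0$, the value (2) is at most $\pi L+R_0+R\le\pi L+4$.

For the lower bound, take a scheme of finite value whose channels are each pure-state or classical. Let $S_x^0$ be the support projector of $S_x$, and let
$$
R_\infty(\mathfrak C,V)=\min_F\Big[-\sum_xV(x)\log\operatorname{Tr}S_x^0F\Big].
$$
In dimension $N$ we have $\operatorname{Tr}F^{s/(1+s)}\le N^{1/(1+s)}$, so $E_0^{\rm cc}\ge(1+s)R_\infty-\log N$. Finiteness of (2) therefore forces $\tilde R\ge\sum_u\hat P(u)R_\infty(\mathfrak C_u,V_u)$.

Let $F_u$ attain $R_\infty(\mathfrak C_u,V_u)$. The states of the two pentagons span orthogonal subspaces. Let $F_{u,k}$ be the normalized compression of $F_u$ to the $k$-th one, and put $n_u(x)=\operatorname{Tr}S^0_{u,x}F_{u,k}$ for $x$ in pentagon $k$. Let $K$ be the pentagon containing $X$, and define
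$$
r_k=-\mathbb E[\log n_U(X)\,|\,K=k]\ge0,\qquad H_k=H(X|U,K=k).
$$
The two compressions have total trace at most one, so
$$
\tilde R\ge H(K|U)+\pi_1r_1+\pi_2r_2.\tag{6}
$$
Adding $I(X;U)=h(\pi)+\log5-H(K|U)-\pi_1H_1-\pi_2H_2$, we find
$$
\sum_k\pi_k\big[\log\sqrt5-(H_k-r_k)\big]\le R-R_0\le\pi/20.\tag{7}
$$
By Jensen's inequality, for $j=1,2$,
$$
H_k-jr_k\le\max_u\log\sum_{x\text{ in pentagon }k}n_u(x)^j.\tag{8}
$$
For $j=1$ the sum is at most $\sqrt5$. This is Lovász's bound [14], which extends to projectors by the purification argument of [1, Sec. IV]. Both brackets in (7) are thus nonnegative, so each is at most $1/20$. Hence
$$
H_k-r_k\ge\log2.127,\qquad k=1,2.\tag{9}
$$

On the second pentagon, $\sum_xn_u(x)\le2$ if $\mathfrak C_u$ is classical, because a pentagon has no triangle. If $\mathfrak C_u$ is pure-state, the sum is at most the norm of the Gram matrix, hence at most $1+2e^{-L/(2\rho)}$. So (8) and (9) force $e^{-L/(2\rho)}>0.55$, and therefore $\rho>0.8L$.

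On the first pentagon, $n_u(x)+n_u(x')\le1$ for distinct non-adjacent vertices. Let $m$ be the largest of the five values. The two non-neighbors of its vertex have values at most $1-m$, and its two neighbors have values summing to at most $1$. Hence
$$
\sum_xn_u(x)^2\le m^2+m+2(1-m)^2\le2.
$$
By (8), $H_1-2r_1\le\log2$, and (9) gives $r_1>0.06$. By (6), $\tilde R>0.03$. The value (2) is at least $\rho\tilde R>L/50$. ∎

## Appendix A: Proof of Theorem 2

On the cone $\sigma\ge2\gamma\ge0$, define $\Phi(\sigma,\gamma)$ by $\Phi(\alpha^p+\beta^p,(\alpha\beta)^{p/2})=(\alpha+\beta)^p$. We must show that
$$
\operatorname{Tr}(A+B)^p\le\Phi\big(\operatorname{Tr}A^p+\operatorname{Tr}B^p,\ \operatorname{Tr}A^{p/2}B^{p/2}\big).\tag{10}
$$
We first recall the commutative case. For $p<4$ we then replace $(A,B)$ by one of two commutative models, according to whether $p$ is above or below $3$. Larger exponents follow by squaring.

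**The commutative case.** This step is due to [11]. The function $\Phi$ is continuous and homogeneous of degree one. It is non-decreasing in $\gamma$, because $\alpha^p,\beta^p=\sigma/2\pm\sqrt{\sigma^2/4-\gamma^2}$ and $t^{1/p}$ is concave.

For $\gamma=1$, write $\alpha=e^t$, $\beta=e^{-t}$ and $z=\tanh t$. Then $\sigma=2\cosh pt$, $\Phi=(2\cosh t)^p$, and
$$
\frac{\partial\Phi}{\partial\sigma}=\frac{2^pz}{(1+z)^p-(1-z)^p}.
$$
For $p\ge2$ the denominator is convex on $[0,1]$ and vanishes at $0$, so this derivative is non-increasing. By homogeneity, $\Phi$ is concave. For any positive measure $\kappa$ on $[0,\infty)^2$ with finite $p$-th moments, Jensen's inequality now gives
$$
\int(a+b)^p\,d\kappa\le\Phi\Big(\int(a^p+b^p)\,d\kappa,\ \int(ab)^{p/2}\,d\kappa\Big).\tag{11}
$$

**The cases $p=2$ and $3\le p<4$.** Let $A=\sum_ia_iP_i$ and $B=\sum_jb_jQ_j$ be spectral decompositions. As in [13], let $\nu$ put mass $\operatorname{Tr}P_iQ_j$ at $(a_i,b_j)$. Then
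$$
\int f(a)g(b)\,d\nu=\operatorname{Tr}f(A)g(B).\tag{12}
$$
For $r\ge0$, cyclicity of the trace gives
$$
\int(a+rb)^k\,d\nu=\operatorname{Tr}(A+rB)^k,\qquad k=0,1,2,3.\tag{13}
$$
For non-integer $p>0$ and $x\ge0$, Euler's gamma function satisfies
$$
\Gamma(-p)\,x^p=\int_0^\infty\Big(e^{-tx}-\sum_{0\le k<p}\frac{(-tx)^k}{k!}\Big)\frac{dt}{t^{p+1}}.
$$
If $p<4$, the polynomial terms cancel by (13), and we obtain
$$
\Gamma(-p)\Big[\int(a+rb)^p\,d\nu-\operatorname{Tr}(A+rB)^p\Big]=\int_0^\infty\big(\operatorname{Tr}e^{-tA}e^{-trB}-\operatorname{Tr}e^{-t(A+rB)}\big)\frac{dt}{t^{p+1}}\ge0\tag{14}
$$
by the Golden–Thompson inequality [15, Ch. IX].

For $3<p<4$ we have $\Gamma(-p)>0$, so $\operatorname{Tr}(A+B)^p\le\int(a+b)^p\,d\nu$. For $p=2,3$ this holds with equality by (13). In these cases (10) follows from (11) and (12).

**The case $2<p<3$.** Now $\Gamma(-p)<0$, and (14) points the other way:
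$$
\operatorname{Tr}(A+rB)^p\ge\int(a+rb)^p\,d\nu\qquad\text{for all }r\ge0.\tag{15}
$$
We use this reversed inequality to control the overlap in a second commutative model.

Heinävaara [12] proved that, for Hermitian $A,B$, there is a positive measure $\mu_{A,B}$ on $\mathbb R^2$ such that
$$
\int f(xa+yb)\,d\mu_{A,B}(a,b)=\operatorname{Tr}\hat f(xA+yB),\qquad\hat f(z)=\int_0^1\frac{1-t}tf(zt)\,dt,
$$
for all real $x,y$ and all measurable $f$ with $f(t)/t$ locally integrable. For $f(t)=\max(\pm t,0)^p$ we have $\hat f=f/(p(p+1))$. Put $\mu=p(p+1)\mu_{A,B}$. Since $A,B\ge0$, the minus sign shows that $\mu$ is concentrated on $[0,\infty)^2$. The plus sign gives
$$
\int(xa+yb)^p\,d\mu=\operatorname{Tr}(xA+yB)^p,\qquad x,y\ge0.\tag{16}
$$
Consider the values and first derivatives of (16) at $(x,y)=(1,0)$ and $(0,1)$, where differentiation is justified by dominated convergence. Together with (12), they show that each of
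$$
a^p,\qquad a^{p-1}b,\qquad ab^{p-1},\qquad b^p
$$
has the same integral under $\mu$ and $\nu$. Define
$$
g(a,b)=a^p+pa^{p-1}b+pab^{p-1}+b^p-(a+b)^p .
$$
Then (15) and (16) give
$$
\int g(a,rb)\,d\mu\le\int g(a,rb)\,d\nu\qquad\text{for all }r>0.\tag{17}
$$

We can also write
$$
g(a,b)=p(p-1)\int_0^a\!\!\int_0^b\big[x^{p-2}+y^{p-2}-(x+y)^{p-2}\big]\,dy\,dx .
$$
Since $0<p-2<1$, the integrand is positive and at most $\min(x,y)^{p-2}$. Hence $0<g(1,r)\le p\min(r,r^{p-1})$ for $r>0$, and
$$
c_p=\int_0^\infty g(1,r)\,r^{-p/2-1}\,dr
$$
is positive and finite. By homogeneity,
$$
\int_0^\infty g(a,rb)\,r^{-p/2-1}\,dr=c_p\,(ab)^{p/2}.
$$
Integrating (17) against $r^{-p/2-1}dr$ and using Tonelli's theorem, we obtain
$$
\int(ab)^{p/2}\,d\mu\le\int(ab)^{p/2}\,d\nu=\operatorname{Tr}A^{p/2}B^{p/2}.
$$
Now (10) follows from (16), from (11) with $\kappa=\mu$, and from the monotonicity of $\Phi$ in $\gamma$.

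**The case $p\ge4$.** We use the squaring argument of [10]. Assume the theorem for the exponent $p/2$. The numbers that (4) assigns to $(A^2,B^2)$ at that exponent are $\alpha^2,\beta^2$, so $\|A^2+B^2\|_{p/2}\le\alpha^2+\beta^2$. Since $p/4\ge1$, the Lieb–Thirring inequality [15, Ch. IX] gives
$$
\|AB\|_{p/2}^{p/2}=\operatorname{Tr}(BA^2B)^{p/4}\le\operatorname{Tr}A^{p/2}B^{p/2}=(\alpha\beta)^{p/2}.
$$
Therefore
$$
\|A+B\|_p^2=\|(A+B)^2\|_{p/2}\le\|A^2+B^2\|_{p/2}+2\|AB\|_{p/2}\le(\alpha+\beta)^2 .
$$
The theorem holds on $[2,4)$, so by induction it holds for all $p\ge2$. ∎

## Appendix B: Proof of (5) for Pure States and Squared Euclidean Distances

Fix $V$ and restrict the alphabet to its support. For $\tau\ge0$ define
$$
J(\tau)=\min\big[I(X;X')+\tau\,\mathbb E\,d(X,X')\big],
$$
where the minimum is over all joint laws with both marginals equal to $V$. The minimizer $Q_\tau$ is unique, symmetric and strictly positive. The Lagrange conditions give
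$$
Q_\tau(x,x')=c_xc_{x'}e^{-\tau d(x,x')},\qquad J(\tau)=2\sum_xV(x)\log\frac{c_x}{V(x)},\tag{18}
$$
for some $c_x>0$ depending on $\tau$. Let $D_\tau$ be the mean distance under $Q_\tau$. As a minimum of affine functions, $J$ is concave with supergradient $D_\tau$. Since $J(0)=0$, we have $J(\tau)=\int_0^\tau D_t\,dt$.

**A lower bound on the coefficient.** We use the connection between umbrellas and the expurgated exponent found in [2], [3], in the following form. If unit vectors satisfy $|\langle\phi_x|\phi_{x'}\rangle|\le e^{-\tau d(x,x')}$, then every density operator $F$ satisfies
$$
-\sum_xV(x)\log\langle\phi_x|F|\phi_x\rangle\ge J(\tau).\tag{19}
$$
To see this, note that the Gram matrix of the vectors $c_x\phi_x/\sqrt{V(x)}$ is bounded entrywise, in absolute value, by $Q_\tau(x,x')/\sqrt{V(x)V(x')}$. The latter matrix has the positive eigenvector $\sqrt V$ with eigenvalue $1$, so it has norm $1$. Therefore
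$$
\sum_x\frac{c_x^2}{V(x)}\langle\phi_x|F|\phi_x\rangle\le1,
$$
and (19) follows from Jensen's inequality and (18).

Now let the states $S_x=|\psi_x\rangle\langle\psi_x|$ form a channel $\mathfrak C\in\Gamma(\rho)$, and put $\tau=1/\rho$. For $s\ge1$, Hölder's inequality gives
$$
\langle\psi_x|F^{\frac s{1+s}}|\psi_x\rangle^{1+s}\le\langle\psi_x|\sqrt F|\psi_x\rangle^2\,\langle\psi_x|F|\psi_x\rangle^{s-1}.
$$
For the first factor, apply (19) with parameter $\tau$ to the unit vectors $S_x$ in Hilbert–Schmidt space, with the pure state given by the unit vector $\sqrt F$. For the second, apply it with parameter $\tau/2$ to the $\psi_x$. This yields
$$
E_0^{\rm cc}(\mathfrak C,s,V)\ge J(\tau)+(s-1)J(\tau/2).\tag{20}
$$

**An upper bound on the Elias function.** For $t>0$, let $(X,X')\sim Q_t$. Put $U=(v_X+v_{X'})/2+G$, where $G$ is an independent centered Gaussian vector with covariance $1/(8t)$ times the identity. By (18) and the parallelogram law, the joint density of $(X,X',U)$ is proportional to
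$$
c_xe^{-2t\|u-v_x\|^2}\cdot c_{x'}e^{-2t\|u-v_{x'}\|^2}.
$$
So $X,X'$ are independent and identically distributed given $U$.

The relative entropy of the law of $U$ given $(x,x')$ with respect to the same Gaussian centered at $v_{x'}$ is $t\,d(x,x')$. Hence $I(X;U|X')\le tD_t$, and
$$
I(X;U)\le I(X;X')+I(X;U|X')\le J(t).
$$
This shows that $\delta_{\rm E}(J(t),V)\le D_t$.

We average over $t\in(0,\tau)$. Concavity of $J$ gives $J(\tau/2)\ge\frac1\tau\int_0^\tau J(t)\,dt$. Since $\delta_{\rm E}$ is convex and non-increasing,
$$
\delta_{\rm E}\big(J(\tau/2),V\big)\le\frac1\tau\int_0^\tau\delta_{\rm E}\big(J(t),V\big)\,dt\le\frac1\tau\int_0^\tau D_t\,dt=\rho J(\tau).\tag{21}
$$
With $r=J(\tau/2)$, inequalities (20) and (21) give
$$
\rho E_0^{\rm cc}(\mathfrak C,s,V)\ge\delta_{\rm E}(r,V)+\rho(s-1)r\ge\Psi\big(\rho(s-1),V\big),
$$
which is (5). ∎
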